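# Exactly Invariant Learning from Kernel Evaluations Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a manifold that is invariant under a finite group $G$ can be learned by an exactly invariant estimator in time polylogarithmic in $|G|$, provided the Laplacian eigenfunctions are available. Whether the kernel trick alone suffices has been open. We answer this question using the induced kernels of self-supervised learning. In the worst case the answer is no: at every Sobolev smoothness, an algorithm whose invariance survives arbitrarily small changes of the kernel can need $|G|^{\Omega(1)}$ kernel evaluations for one prediction. In expectation the answer is yes: for every bounded shift-invariant kernel, $\mathrm{poly}(n,\log|G|)$ evaluations give exact invariance with the risk of kernel ridge regression on $n$ samples. For Sobolev kernels of order $s\ge 3d/2$ in dimension $d$, the expected running time is also polynomial.

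## 1 Introduction

Many learning tasks come with a known symmetry that the predictor should respect exactly. Kernel methods achieve this by averaging the kernel over the group. Each averaged value costs $|G|$ kernel evaluations, which is prohibitive for a group of permutations. Averaging over a random subset is cheap, but gives only approximate invariance.

Soleymani et al. (2025) avoided this cost for Sobolev regression on a compact manifold. Their estimator is exactly invariant, has risk $O(n^{-2s/(2s+d)})$, and runs in time $\mathrm{poly}(n,\log|G|)$. It needs oracles for the Laplacian eigenfunctions and for the action of $G$ on them. They ask whether efficient algorithms exist with access only to the inner product of the reproducing kernel Hilbert space (RKHS).

We approach their question through self-supervised learning. Kiani et al. (2022) observed that a desired Gram matrix on finitely many points is realized by a minimum-norm linear map of the kernel features. The resulting *induced kernel* extends to all inputs using only kernel evaluations. An adversary can use this construction to change a few kernel values while barely changing the RKHS norm. A learner can use it to approximate a group average much faster than sampling does.

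The results are these.

- **Worst-case cost.** Exact invariance can require $\sqrt{|G|}$ kernel evaluations per deterministic prediction, and $|G|^{1/4}/3$ per randomized prediction, even after unlimited training.
- **Expected time.** A closed-form algorithm is exactly invariant for every shift-invariant kernel. Its expected time is polynomial when the kernel eigenvalues decay like $j^{-3}$.
- **Expected number of evaluations.** A semidefinite formulation needs only $\mathrm{poly}(n,\log|G|)$ expected evaluations, with no assumption on the eigenvalues.

After fixing the model and reviewing earlier work, we state the lower bound, give the two algorithms, and apply them to regression. Proofs are in the appendix.

### 1.1 Notation and setup

A finite group $G$ acts on $\mathcal X$ and preserves a probability measure $\mu$. We write $L=\log(2|G|)$. Kernels are positive semidefinite and *shift-invariant*, meaning $k(gx,gx')=k(x,x')$. We write $k\preceq k'$ if $k'-k$ is positive semidefinite.

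The feature map into the RKHS is $\Phi$. The rule $U_g\Phi(x)=\Phi(gx)$ defines an orthogonal representation, and $P=|G|^{-1}\sum_gU_g$ projects onto the invariant functions. The averaged kernel is $\bar k(x,x')=\langle P\Phi(x),P\Phi(x')\rangle$. The eigenvalues of $\mathbb E_\mu[\Phi\otimes\Phi]$ are $\gamma_1\ge\gamma_2\ge\cdots$.

On a closed $d$-manifold, $\mu$ is uniform and $G$ acts by isometries. Let $(\lambda_j,\phi_j)$ be the Laplacian eigenpairs and let $D(\lambda)$ count the eigenvalues up to $\lambda$. For $\alpha=2s/d>1$, the norm used by Soleymani et al. corresponds to the *Sobolev kernel*
$$k(x,x')=\sum_jD(\lambda_j)^{-\alpha}\phi_j(x)\phi_j(x').$$
It satisfies $\gamma_j\le j^{-\alpha}$. The weights $(1+\lambda_j)^{-s}$ give the *Bessel kernel* of the same space $H^s$. The risk of $\hat f$ is $\mathbb E\|\hat f-f^\star\|_{L^2(\mu)}^2$.

A **kernel algorithm** knows $G$ but sees points only through the kernel. It trains on independent points $x_1,\dots,x_N\sim\mu$, of which $n\le N$ are labeled. It may toss coins and query any value $k(gx_i,hx_j)$. At a test point $x$ it may also query $k(gx,hx_i)$ and $k(gx,hx)$. Prediction is either deterministic, or randomized and returns a particular value $\hat f(x)$ with probability at least $2/3$.

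The algorithm is **exact for $k$** if $\hat f(gx)=\hat f(x)$ for all $g$ and $x$, for every training set and every outcome of the training coins.

Real arithmetic, rounding, kernel queries, group operations and uniform sampling from $G$ have unit cost. For running times, we are given a set $S\subseteq G$ and a number $\Delta$ such that every group element is a product of at most $\Delta$ members of $S$. Every finite group has such a set with $|S|,\Delta=O(L)$ (Babai and Szemerédi, 1984). For permutations of $m$ objects, the transpositions work with $\Delta=m$.

## 2 Related works

The closest work is Soleymani et al. (2025). Soleymani et al. (2026) extend it to infinite compact groups and to symmetry discovery. We know of no earlier answer in the kernel-only model.

**Averaging and canonicalization:** Tahmasebi and Jegelka (2023) quantify the statistical gain from using $\bar k$. Tahmasebi and Weber (2025) separate exact from approximate symmetry for linear averaging schemes. Dym et al. (2024) give obstructions to continuous canonicalization. Our lower bound allows adaptive queries and arbitrary, possibly discontinuous, processing of the answers. Its combinatorial step uses the standard intersection argument for certificates and the block sensitivity argument of Nisan (1991).

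**Quadrature and kernel learning:** Our analysis of the closed form follows the leverage-score analysis of kernel quadrature by Bach (2017). The update in Section 3.1 and its entropy analysis are due to Tsuda et al. (2005). Integrating an approximation and sampling its residual goes back to Bakhvalov (1959).

**Exact rounding:** Refining an approximation until its rounded value is determined is the strategy of Ziv (1991). Randomly shifted rounding appears in Saks and Zhou (1999) and in replicable learning (Impagliazzo et al., 2022). Combined with ordinary Monte Carlo averaging, these ideas give an expected cost of order $\sqrt{|G|}$. The faster approximations below reduce this to a power of $\log|G|$.

## 3 Exact invariance and induced kernels

Let $Z$ be a finite set with invertible kernel matrix $\mathbf K$, and let $\mathbf k_{x,Z}$ be the row of kernel values between $x$ and $Z$. The induced kernel of Kiani et al. (2022) with target Gram matrix $\mathbf T$ is
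$$k_{\mathbf T}(x,x')=\mathbf k_{x,Z}\,\mathbf K^{-1}\mathbf T\,\mathbf K^{-1}\,\mathbf k_{Z,x'}.\tag{1}$$
It equals $\mathbf T$ on $Z\times Z$. We use two choices of target.

**Worst-case cost.** Take $\mathbf T$ to be a small signed adjacency matrix joining the orbit of the test point to the orbits of the training points. Then $k+k_{\mathbf T}$ is a valid kernel that looks identical to $k$ during training. This freedom leads to the following bound, proved in Appendix A.1.

**Theorem 3.1 (Worst-case lower bound).** *Fix $\delta\in(0,1)$ and integers $N,Q\ge1$. Let $\mathcal M=\mathbb T^2\times\mathcal F$, with points $(t_1,t_2,z)$. Here $\mathbb T=\mathbb R/\mathbb Z$, and $\mathcal F$ is a compact connected Lie group of positive dimension with a bi-invariant metric. Let a finite subgroup $G\subset\mathcal F$ act by left multiplication on $z$.*

*Suppose that, for every shift-invariant $k'$ with*
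$$(1-\delta)k\preceq k'\preceq(1+\delta)k,$$
*a kernel algorithm using $N$ training points is exact and makes at most $Q$ queries per prediction. In each case below, its risk with kernel $k$ and noiseless target $f^\star=\cos 2\pi t_2$ is at least $1/4$.*

*(a) The kernel $k$ is the Sobolev kernel of any order $s>d/2$. Lengths in $\mathcal F$ are scaled by a sufficiently small $\ell$, depending on $\mathcal F,G,s,N,\delta$. Prediction is deterministic with $Q<|G|^{1/2}$, or randomized with $Q<|G|^{1/4}/3$.*

*(b) The manifold is the standard torus $\mathbb T^3$, the group is cyclic of order $q$, and $k$ is the Bessel kernel with $3/2<s<2$. Prediction is deterministic and $(NQ)^3\le c_s\delta q^{4-2s}$, where $c_s>0$ depends only on $s$.*

Every finite group lies in a unitary group, so (a) applies to all of them. For permutations of $m$ objects it gives $\sqrt{m!}$ queries in dimension $m^2+2$. Taking $N=|G|$ gives one manifold that is hard at all sample sizes up to $|G|$. Part (b) shows that the obstruction also occurs on a manifold that does not depend on $G$ or $N$.

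**Expected cost.** Let $f=\sum_{i\le n}c_i\Phi(x_i)$ be any trained kernel predictor. Its group average is $\bar f(x)=\sum_ic_i\bar k(x,x_i)$. Fix $\eta>0$, draw $u$ uniformly from $[0,1)$ once during training, and set
$$\hat f(x)=\eta\left\lfloor \bar f(x)/\eta+u\right\rfloor.\tag{2}$$
This function is exactly invariant and lies within $\eta$ of $\bar f$ everywhere. To evaluate it, we need only locate $\bar f(x)$ between two rounding thresholds.

For a point $x$, draw $g_1,\dots,g_m$ uniformly from $G$ and declare all pairs in $Z=(g_1x,\dots,g_mx)$ positive. The contrastive target of Kiani et al. is then $\mathbf T=\mathbf 1\mathbf 1^\top$, whose optimal embedding is $\mathbf 1^\top\mathbf K^{-1}\mathbf k_{Z,\cdot}$. We rescale it so that its coefficients sum to one:
$$\mathbf w(x)=\sum_{j=1}^ma_j\Phi(g_jx),\qquad \mathbf a=\frac{\mathbf K^{-1}\mathbf 1}{\mathbf 1^\top\mathbf K^{-1}\mathbf 1}.\tag{3}$$
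Equivalently, $\mathbf w(x)$ is the minimum-norm point in the affine hull of the $\Phi(g_jx)$. This definition also covers singular $\mathbf K$, where one solves the linear system $\mathbf K\mathbf a\in\mathbb R\mathbf 1$, $\mathbf 1^\top\mathbf a=1$. Define
$$\rho(x)=\|\mathbf w(x)-P\Phi(x)\|,\qquad e(x)=\Delta\max_{h\in S}\|U_h\mathbf w(x)-\mathbf w(x)\|.$$
The error $\rho$ is unknown to the learner. The invariance loss $e$ takes $O(|S|m^2)$ kernel evaluations to compute.

**Proposition 3.2 (Accuracy of the embedding).** *Suppose $k(x,x)\le1$.*

*(i) For every draw, $\rho(x)\le e(x)\le2\Delta\rho(x)$ and*
$$|\langle\mathbf w(x),\mathbf w(x')\rangle-\bar k(x,x')|\le\rho(x)\rho(x').$$

*(ii) For every $x$, $\mathbb E\rho(x)^2\le1/m$.*

*(iii) If $x\sim\mu$, $r\ge1$ is an integer and $m\ge64(r+1)L$, then*
$$\mathbb E\rho(x)^2\le\frac1r\sum_{j>r}\gamma_j+|G|^{-3}.$$

The algorithm runs stages $r=1,2,4,\dots$ while $r\le|G|$. At stage $r$ it forms (3) for $x,x_1,\dots,x_n$ with $m=\lceil64(r+1)L\rceil$, and computes the interval
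$$\sum_ic_i\langle\mathbf w(x),\mathbf w(x_i)\rangle\ \pm\ e(x)\sum_i|c_i|e(x_i).\tag{4}$$
If the rounding in (2) sends both endpoints to the same value, it returns that value. If no stage succeeds, it sums over all of $G$.

**Theorem 3.3 (Expected time).** *This algorithm always returns $\hat f(x)$. Suppose $k(x,x)\le1$, the test point is an independent draw from $\mu$, and $\mathbb E[\,|c_i|\mid x_1,\dots,x_n]\le B$. If $\gamma_j\le j^{-3}$, its expected time is*
$$O\!\left(n|S|L^3\left(1+nB\Delta^2L/\eta\right)\right).$$
*With no assumption on the $\gamma_j$, its time is $\mathrm{poly}(n,|S|,\Delta,L,B/\eta,1/\delta)$ with probability at least $1-\delta$.*

Both statements are proved in Appendix A.2.

### 3.1 General kernels through an SDP

Precision $\varepsilon$ is needed with probability of order $\varepsilon/\eta$. It therefore suffices to reach error about $1/m$ with $m$ queries. This rate is attainable for every bounded kernel.

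If $f=0$ or $\Phi(x)=0$, then $\bar f(x)=0$. Otherwise let $\mathbf p$ and $\mathbf q$ be these two vectors normalized, and put
$$\varphi(g)=\langle\mathbf p,U_g\mathbf q\rangle=\frac{f(gx)}{\|f\|\sqrt{k(x,x)}}.$$
We want the mean $\bar\varphi$ over $G$. Each value of $\varphi$ costs $n$ kernel evaluations.

As in the batched formulation of Kiani et al., we treat a positive semidefinite matrix as the unknown. Let $\mathbf B^\star$ be the Gram matrix of the vectors $U_h\mathbf p$ and $U_h\mathbf q$, indexed by $(h,0)$ and $(h,1)$, divided by $2|G|$. Let $\mathbf A_g$ be the adjacency matrix of the matching $(h,0)\sim(hg,1)$. Then
$$\mathbf B^\star\succeq0,\qquad \operatorname{Tr}\mathbf B^\star=1,\qquad \operatorname{Tr}(\mathbf A_g\mathbf B^\star)=\varphi(g).$$
Each value of $\varphi$ reveals one constraint of this semidefinite program (SDP).

Start from $\mathbf B_1=\mathbf I/(2|G|)$. At step $t$, put $\varphi_t(g)=\operatorname{Tr}(\mathbf A_g\mathbf B_t)$, draw a uniform $g_t$, and update
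$$r_t=\varphi(g_t)-\varphi_t(g_t),\qquad \mathbf B_{t+1}=\frac{\exp(\log\mathbf B_t+r_t\mathbf A_{g_t})}{\operatorname{Tr}\exp(\log\mathbf B_t+r_t\mathbf A_{g_t})}.$$
The mean $\bar\varphi_t$ of $\varphi_t$ requires no kernel evaluations.

**Proposition 3.4 (Averaging at rate $1/m$).** *For every finite group and shift-invariant kernel,*
$$\mathbb E\Big(\frac1m\sum_{t=1}^m(\bar\varphi_t+r_t)-\bar\varphi\Big)^2\le\frac{2L}{m^2}.$$

**Theorem 3.5 (Expected number of evaluations).** *Suppose $k(x,x)\le1$ and $\delta\le1/3$. There is a kernel algorithm that, for every $u$ and $x$, returns $\hat f(x)$ with probability at least $1-\delta$. For every $x$, its number of kernel evaluations, averaged over $u$ and its coins, is*
$$O\!\left(n\log(2L/\delta)\left(1+\|f\|L^{3/2}/\eta\right)\right).$$

The proofs are in Appendix A.3. This theorem bounds queries only, since the matrices have size $2|G|$.

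### 3.2 Interpreting the bounds

The lower bound asks for exactness under all kernels close to $k$. Group averaging and both of our algorithms have this property, because they are exact for every shift-invariant kernel. Accuracy is required only for $k$ itself.

The hard instances are statistically easy. In Theorem 3.1(a), for small $\ell$ the target has squared RKHS norm $5^\alpha/2$. Homogeneity gives $k(x,x)\le\sum_jj^{-\alpha}$. Ordinary ridge regression therefore learns this target at a rate independent of $G$ and $\ell$.

The staircase shape of (2) is also forced in a precise sense. Take any deterministic algorithm that is exact near $k$, with no bound on its queries. The proof of (a) shows that, along most circles in the $t_2$ direction, its predictor is locally constant on the points where it makes fewer than $\sqrt{|G|}$ queries.

### 3.3 Downstream regression

Group averaging contracts $L^2(\mu)$ and fixes any invariant target. Hence
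$$\|\hat f-f^\star\|_{L^2}\le\|f-f^\star\|_{L^2}+\eta.\tag{5}$$

**Corollary 3.6.** *Let $k$ be the Sobolev kernel and let $f^\star\in H^s$ be invariant. Suppose the label noise has conditional mean zero and variance at most $\sigma^2$. There is an exactly invariant estimator of risk $O(n^{-2s/(2s+d)})$, trained in time $O(n^3)$, with the following properties.*

- *For every $s>d/2$, it can be evaluated with failure probability $3^{-n}$ using $\mathrm{poly}(n,L)$ expected kernel evaluations.*
- *For $s\ge3d/2$, it can be evaluated without error in expected time $\mathrm{poly}(n,|S|,\Delta,L)$ at a random test point.*

*The constants depend only on $\alpha$, $\sigma$, $\|f^\star\|_{H^s}$ and $\sup_xk(x,x)$.*

Appendix A.4 gives the proof. Inequality (5) also transfers guarantees for misspecified ridge regression (Fischer and Steinwart, 2020). A learner given the kernel of order $3d/2$ can thus use Theorem 3.3 for rougher targets as well.

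## 4 Discussion

Eigenfunction access and kernel access have different power for exact invariance. The first permits polynomial cost at every input. The second does not, although it permits polynomially many queries in expectation. The induced kernel supplies both the obstruction and the closed-form algorithm.

The results have limits. The lower bound does not cover algorithms that read coordinates or are exact for just one kernel. On a fixed manifold it is proved only in the setting of Theorem 3.1(b). For kernels of order $d/2<s<3d/2$, we obtain polynomial expected query cost and, by a different algorithm, polynomial time with high probability. Polynomial expected time in that range remains open.

## A Deferred proofs

### A.1 Worst-case lower bound

Set $\omega=1/(8N^2)$. With probability at least $7/8$, the first coordinates of the training points are pairwise at least $\omega$ apart. Fix such a training set, its labels, and the training coins.

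Call a test point *good* if its first coordinate is at least $\omega$ from all of theirs. Good points have measure at least $3/4$. We show that $\hat f$ does not depend on $t_2$ at good points. Every constant has squared distance at least $1/2$ from $\cos2\pi t_2$, so the risk is then at least $\frac78\cdot\frac34\cdot\frac12>\frac14$.

Translations of $\mathbb T^2$ and right translations of $\mathcal F$ are isometries commuting with $G$. Hence $k(gx,hx)$ does not depend on $x$. All the information about $x$ is in the string
$$v_x(g,i)=k(gx,x_i).$$
We regard this as a string with positions $g\in G$ and letters in $\mathbb R^N$. The query $k(gx,hx_i)$ reads part of the letter at $h^{-1}g$. Replacing $x$ by $hx$ replaces a string $v$ by its shift $v^h(g,i)=v(gh,i)$.

Let $Z$ be the union of the orbits of $x,x_1,\dots,x_N$, with kernel matrix $\mathbf K$. For good $x$ these orbits are disjoint, and each has $|G|$ points.

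**Lemma A.1 (Prescribing a string).** *Suppose $\mathbf K\succ0$ and $\|v-v_x\|_1\le\delta\lambda_{\min}(\mathbf K)$. There is a shift-invariant kernel $k'$ with $(1-\delta)k\preceq k'\preceq(1+\delta)k$ under which $x$ has string $v$. It agrees with $k$ on all training queries and on $Gx\times Gx$.*

*Proof.* Let $\mathbf T$ be symmetric, with
$$\mathbf T_{gx,\,hx_i}=(v-v_x)(h^{-1}g,i)$$
and with zero entries outside this block and its transpose. Its absolute row sums are at most $\|v-v_x\|_1$. Therefore $-\delta\mathbf K\preceq\mathbf T\preceq\delta\mathbf K$.

Take $k'=k+k_{\mathbf T}$ as in (1). It equals $\mathbf K+\mathbf T$ on $Z$, which gives the required values. The kernel $k_{\mathbf K}$ is the inner product of features projected onto the span of $\Phi(Z)$, so $k_{\mathbf K}\preceq k$. It follows that $-\delta k\preceq k_{\mathbf T}\preceq\delta k$. Finally, $G$ permutes $Z$ by matrices that commute with $\mathbf K$ and $\mathbf T$, so $k'$ is shift-invariant. ∎

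For a function $\Psi$ on $\Sigma^G$, a *certificate* of $v$ is a set of positions such that every string agreeing with $v$ there has value $\Psi(v)$.

**Lemma A.2 (Certificates).** *Let $\Sigma$ be any set and let $\Psi:\Sigma^G\to\mathbb R$ be invariant under shifts.*

*(i) Two strings with certificates of size less than $\sqrt{|G|}$ have the same value.*

*(ii) If $Q$ queries compute $\Psi$ with probability at least $2/3$, every string has a certificate of size at most $9Q^2$.*

*Proof.* (i) Let $v,v'$ have such certificates $C,C'$. Choose $h\notin C^{-1}C'$. The set $C'h^{-1}$ is a certificate of $(v')^h$ and is disjoint from $C$. Some string agrees with $v$ on $C$ and with $(v')^h$ on $C'h^{-1}$. Its value equals both $\Psi(v)$ and $\Psi(v')$.

(ii) Call a set of positions *sensitive* for $v$ if some change within it changes the value. On input $v$, the algorithm reads from any given sensitive set with probability at least $1/3$. So there are at most $3Q$ disjoint sensitive sets.

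Let $E$ be an inclusion-minimal sensitive set, witnessed by $v'$. Restoring any one letter of $v'$ in $E$ restores the value $\Psi(v)$. Each singleton in $E$ is thus sensitive for $v'$, so $|E|\le3Q$. The union of a maximal disjoint family of minimal sensitive sets meets every sensitive set. It is therefore a certificate, of size at most $9Q^2$. ∎

**Proof of Theorem 3.1(a).** Constants may depend on $\mathcal F,G,s,N$, but not on $\ell\le1$ or on the points. Let $(\nu_b,\psi_b)$ be the eigenpairs of the unscaled $\mathcal F$, with $0=\nu_0<\nu_1$. The eigenvalues of $\mathcal M$ are
$$\lambda_{a,b}=4\pi^2|a|^2+\nu_b/\ell^2,\qquad a\in\mathbb Z^2.$$
The count $D(\lambda)$ lies between the products of the two factors' counts at $\lambda/2$ and at $\lambda$. Weyl's law gives
$$D(\lambda)\asymp(1+\lambda)(1+\ell^2\lambda)^{(d-2)/2}.$$
Consequently the nonincreasing function $\theta(\lambda)=D(\max\{\lambda,\nu_1/\ell^2\})^{-\alpha}$ satisfies
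$$\theta(\lambda)\asymp\ell^{2\alpha}(1+\ell^2\lambda)^{-s}.\tag{6}$$

Write $k=k_0+k_1$, where $k_1$ has spectral weights $\theta$. The weights of $k_0$ are nonnegative and vanish for $\lambda\ge\nu_1/\ell^2$. Thus $k_0$ is a continuous positive semidefinite kernel that ignores $z$.

*Different orbits.* Let $(\beta_j)_{j\in\mathbb Z}$ be even, summable and nonincreasing in $|j|$. Summation by parts against Dirichlet kernels gives $|\sum_j\beta_je^{2\pi\mathrm i jt}|\le\beta_0/|\sin\pi t|$. Apply this to the sum over $a_1$. For points whose first coordinates are at least $\omega$ apart, (6) gives
$$|k_1(x,x')|\le\frac1{2\omega}\sum_{b,a_2}\theta(\lambda_{(0,a_2),b})|\psi_b(z)\psi_b(z')|\le C\ell^{2\alpha-1}\sum_b(1+\nu_b)^{1/2-s}|\psi_b(z)\psi_b(z')|.$$
By Cauchy–Schwarz and homogeneity, the last sum is at most $\sum_b(1+\nu_b)^{1/2-s}$. This is finite because $s-\frac12>\frac{d-2}2$. So $|k_1(x,x')|\le R:=C_1\ell^{2\alpha-1}$.

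*One orbit.* At least $\ell^{-2}$ lattice points have $|a|\le1/\ell$. By (6),
$$\sum_a\theta(\lambda_{a,b})\ge c\,\ell^{2\alpha-2}(1+\nu_b)^{-s}.$$
The matrix of $k_1$ on an orbit therefore dominates $c\,\ell^{2\alpha-2}$ times the matrix of the Bessel kernel of $\mathcal F$ on $Gz$. The latter matrix is independent of $z$ by right invariance. It is positive definite because its RKHS contains all smooth functions. Combining the two estimates,
$$\lambda_{\min}(\mathbf K)\ge c_2\ell^{2\alpha-2}-N|G|R.$$
Choose $\ell$ small enough that the right side is at least $3N|G|R/\delta$.

*A box of realizable strings.* For good $x$, let
$$\mathcal B_x=\{v:\ |v(g,i)-k_0(x,x_i)|<2R\ \text{ for all }g,i\}.$$
This set has the form $\Sigma^G$ and contains $v_x$. Each member is within $3N|G|R$ of $v_x$ in $\ell_1$ norm, so Lemma A.1 realizes it by some $k'$. Training is unchanged under $k'$.

Let $\Psi(v)$ be the prediction when queries are answered from $v$. Under $k'$, the predictions at $x$ and $hx$ are $\Psi(v)$ and $\Psi(v^h)$. Exactness for $k'$ makes them equal, so $\Psi$ is shift-invariant on $\mathcal B_x$.

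In the deterministic case, the positions read form a certificate of size at most $Q$. In the randomized case, Lemma A.2(ii) gives one of size at most $9Q^2$. Either size is below $\sqrt{|G|}$, so $\Psi$ is constant on $\mathcal B_x$.

If $x'$ differs from $x$ by a small enough change in $t_2$, continuity of $k_0$ gives $v_{x'}\in\mathcal B_x$. Thus $\hat f$ is locally constant on the $t_2$ circle, and hence constant on it. ∎

**Proof of Theorem 3.1(b).** Constants now depend only on $s$. Taking $c_s\le1/8$ ensures $Q^2<q$ and $\omega\ge1/q$. For good $x$, the points of $Z$ are then at least $1/q$ apart.

Any values $\mathbf y$ on $Z$ are interpolated by a sum of disjoint smooth bumps of radius $1/(3q)$. Its squared $L^2$ and $H^2$ norms are $O(q^{-3}\|\mathbf y\|^2)$ and $O(q\|\mathbf y\|^2)$. Hölder's inequality on the Fourier coefficients bounds its squared $H^s$ norm by $O(q^{2s-3}\|\mathbf y\|^2)$. The minimum-norm interpolant has squared norm $\mathbf y^\top\mathbf K^{-1}\mathbf y$, so
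$$\lambda_{\min}(\mathbf K)\ge c\,q^{3-2s}.$$

The Bessel kernel is the periodization of a Matérn function of the radius $r$. The derivative of that function is $O(r^{2s-4})$ near zero and decays exponentially. Hence $\|\nabla k(\cdot,x_i)\|\le C/\omega$ at good points.

Let good points $x,x'$ differ only in $t_2$, by at most $1/q$. Let $E,E'$ be the sets of positions read in their predictions. Write $G$ additively. Since $|E-E'|\le Q^2$, some $h\in\{0,1/q,\dots,Q^2/q\}$ has $E\cap(E'+h)=\emptyset$.

Define $v(g+h,i)=v_{x'}(g,i)$ for $g\in E'$, and let $v=v_x$ elsewhere. The gradient bound gives
$$\|v-v_x\|_1\le NQ\cdot\frac C\omega\cdot\frac{Q^2+1}q\le\frac{C'(NQ)^3}q\le\delta\lambda_{\min}(\mathbf K),$$
provided $c_s$ is small enough.

Use the kernel $k'$ from Lemma A.1. Its run at $x$ receives the same answers as the original run at $x$. Its run at $hx$ receives the same answers as the original run at $x'$. Exactness for $k'$ gives $\hat f(x)=\hat f(x')$. Chaining such steps around the circle finishes the proof. ∎

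### A.2 Closed-form algorithm

We use the matrix Chernoff bound (Tropp, 2012). If $\mathbf X_1,\dots,\mathbf X_m$ are independent positive semidefinite $p\times p$ matrices with mean $\mathbf I$ and norm at most $R$, then
$$\Pr\Big[\lambda_{\min}\Big(\frac1m\sum_j\mathbf X_j\Big)\le\frac12\Big]\le p\,e^{-m/(8R)}.$$

**Proof of Proposition 3.2.** Put $\xi_g=\Phi(gx)-P\Phi(x)$ and $\xi=\sum_ja_j\xi_{g_j}$. Then $\mathbf w(x)=P\Phi(x)+\xi$ with $P\xi=0$. So $\xi$ is the minimum-norm point in the affine hull of the $\xi_{g_j}$, and $\rho=\|\xi\|\le1$.

(i) The orthogonal decomposition and Cauchy–Schwarz give the bound on inner products. Telescoping along a word in $S$ gives $\|\mathbf w-U_g\mathbf w\|\le e$ for every $g$. Averaging over $g$ gives $\rho\le e$. Also $\|U_h\mathbf w-\mathbf w\|=\|U_h\xi-\xi\|\le2\rho$.

(ii) The $\xi_{g_j}$ are independent and centered, with norm at most one. Their uniform average has mean squared norm at most $1/m$, and $\xi$ is no longer than that average.

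(iii) Fix $x$ and work in the span of the $\xi_g$, which has dimension at most $|G|-1$. Let $\mathbf C_x=\mathbb E_g[\xi_g\otimes\xi_g]$. Let $\tau(x)$ be the sum of its eigenvalues after the first $r$, and take any $\varepsilon>\tau(x)/r$.

The operator $\mathbf C_x$ commutes with every $U_g$. The leverage score of $\xi_g$ is therefore independent of $g$, and equals its average:
$$\langle\xi_g,(\mathbf C_x+\varepsilon\mathbf I)^{-1}\xi_g\rangle=\operatorname{Tr}[\mathbf C_x(\mathbf C_x+\varepsilon\mathbf I)^{-1}]\le r+\tau(x)/\varepsilon\le2r.$$

Set $\zeta_j=(1,\xi_{g_j})$ and $\mathbf M=1\oplus(\mathbf C_x+\varepsilon\mathbf I)$. The matrices
$$\mathbf X_j=\mathbf M^{-1/2}\big(\zeta_j\zeta_j^\top+(0\oplus\varepsilon\mathbf I)\big)\mathbf M^{-1/2}$$
have mean $\mathbf I$ and norm at most $2r+2$. Except with probability $|G|e^{-4L}\le|G|^{-3}$,
$$\frac1m\sum_j\zeta_j\zeta_j^\top+(0\oplus\varepsilon\mathbf I)\succeq\tfrac12\mathbf M.$$

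Minimality of $\xi$ gives $\langle\xi,\xi_{g_j}\rangle=\rho^2$ for all $j$. The vector $(-\rho^2,\xi)$ is thus orthogonal to every $\zeta_j$. Evaluating the matrix inequality on it gives $\varepsilon\rho^2\ge\frac12(\rho^4+\varepsilon\rho^2)$, so $\rho^2\le\varepsilon$. Letting $\varepsilon$ decrease to $\tau(x)/r$,
$$\mathbb E\rho(x)^2\le\tau(x)/r+|G|^{-3}.$$

Let $\Pi$ project onto the top $r$ eigenvectors of $\mathbb E_\mu[\Phi\otimes\Phi]$. By Ky Fan's principle and $\mathbf C_x\preceq\mathbb E_g[\Phi(gx)\otimes\Phi(gx)]$,
$$\tau(x)\le\mathbb E_g\|(\mathbf I-\Pi)\Phi(gx)\|^2.$$
Since $\mu$ is invariant, the right side has mean $\sum_{j>r}\gamma_j$. ∎

**Proof of Theorem 3.3.** By Proposition 3.2(i), whose proof does not use the bound on $k$, the interval (4) always contains $\bar f(x)$. Rounding is monotone, so the output is always $\hat f(x)$.

Regard the group elements for all stages as drawn in advance. Let $\mathcal E_r$ be the half-width at stage $r$. The interval is independent of $u$, so that stage is inconclusive with probability at most $2\,\mathbb E\mathcal E_r/\eta$.

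If $\gamma_j\le j^{-3}$ and $r\le|G|$, part (iii) gives $\mathbb E\rho^2\le2r^{-3}$. Given the points, the coefficients are independent of the sampled group elements. Part (i) and Cauchy–Schwarz then give
$$\mathbb E\mathcal E_r\le8nB\Delta^2r^{-3}.$$

Stage $r$ takes time $O(n|S|L^3r^3)$. The final summation, including enumeration of $G$ from $S$, takes time $O(n|G|+|S||G|^2)$. This is within the bound for one further stage.

Each stage after the first is reached only if its predecessor is inconclusive. It therefore contributes $O(n^2|S|L^3B\Delta^2/\eta)$ to the expected time. Summing over $O(L)$ stages and adding the first proves the bound.

In general, part (ii) gives $\mathbb E\mathcal E_r\le4nB\Delta^2/r$. With probability at least $1-\delta$, the algorithm stops no later than the first stage with $r\ge8nB\Delta^2/(\eta\delta)$. ∎

### A.3 Semidefinite algorithm

**Proof of Proposition 3.4.** Let $\mathcal D_t=\operatorname{Tr}[\mathbf B^\star(\log\mathbf B^\star-\log\mathbf B_t)]$ be the relative entropy. Then $\mathcal D_t\ge0$ and $\mathcal D_1\le L$.

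Let $Z_t$ be the denominator in the update. Since $\mathbf A_g^2=\mathbf I$, the Golden–Thompson inequality and Hoeffding's lemma give
$$Z_t\le\operatorname{Tr}(\mathbf B_te^{r_t\mathbf A_{g_t}})=\cosh r_t+\varphi_t(g_t)\sinh r_t\le\exp\big(r_t\varphi_t(g_t)+r_t^2/2\big).$$
Hence
$$\mathcal D_t-\mathcal D_{t+1}=r_t\varphi(g_t)-\log Z_t\ge r_t^2/2,$$
and $\sum_tr_t^2\le2L$ on every run.

Given the past, $r_t$ has mean $\bar\varphi-\bar\varphi_t$. So the terms $\bar\varphi_t+r_t-\bar\varphi$ are martingale differences with second moments at most $\mathbb Er_t^2$. Their sum has second moment at most $2L$. ∎

**Proof of Theorem 3.5.** Compute $\|f\|$ during training. Run stages $m=1,2,4,\dots$ while $m\le|G|$; there are at most $2L$ of them. At each stage, take the median of $J=\lceil8\log(2L/\delta)\rceil$ independent copies of the estimate in Proposition 3.4.

By Chebyshev's and Hoeffding's inequalities, the median is within $\sqrt{8L}/m$ of $\bar\varphi$ except with probability $e^{-J/8}\le\delta/(2L)$. Multiplying by $\|f\|\sqrt{k(x,x)}$ gives an interval for $\bar f(x)$ of half-width at most $\|f\|\sqrt{8L}/m$. Stop when its endpoints round to the same value. If no stage stops, sum over $G$.

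With probability at least $1-\delta$, all the intervals contain $\bar f(x)$. The output is then correct for every $u$.

The intervals are independent of $u$, so stage $m$ is inconclusive with probability at most $2\|f\|\sqrt{8L}/(m\eta)$. The next stage, or the final sum, uses at most $2nJm$ evaluations. Each therefore contributes $O(nJ\|f\|\sqrt L/\eta)$ in expectation. Summing and adding the first stage proves the claim. ∎

### A.4 Regression guarantee

**Proof of Corollary 3.6.** Divide $k$ by $\max\{1,\sup_xk(x,x)\}$, so that $k(x,x)\le1$ and $\gamma_j\le j^{-\alpha}$. Let $f$ be ridge regression, with $\mathbf c=(\mathbf K_n+n\kappa\mathbf I)^{-1}\mathbf y$, where $\mathbf K_n$ is the training kernel matrix.

For $\kappa\ge1/n$, Theorem 1 of Mourtada and Rosasco (2022) gives
$$\mathbb E\|f-f^\star\|_{L^2}^2\le4\kappa\|f^\star\|^2+\frac{2\sigma^2}n\sum_j\frac{\gamma_j}{\gamma_j+\kappa}.$$
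The sum is $O_\alpha(\kappa^{-1/\alpha})$. Taking $\kappa=n^{-\alpha/(1+\alpha)}$, and $\eta=1/n$ in (5), gives the stated risk.

Since $n\kappa\ge1$, we have $\|\mathbf c\|\le\|\mathbf y\|$. We may therefore take $B=\sqrt{n(\|f^\star\|^2+\sigma^2)}$, and then $\mathbb E\|f\|\le nB$. Theorem 3.5 gives the first cost bound. Theorem 3.3 gives the second, because $s\ge3d/2$ means $\alpha\ge3$. ∎
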